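\documentclass{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{pro}{Proposition}[section]
\newtheorem{them}[pro]{Theorem}
\newtheorem{coro}[pro]{Corollary}
\newtheorem{defn}[pro]{Definition}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\UBD}{{\rm UBD}}

\begin{document}

\title{Dimension-Free Generalized Benders Decomposition for Convex MINLPs with Vector Conic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex mixed-integer nonlinear programs (MINLPs) whose complicating variables range over a closed bounded subset $Y$ of a Banach space, and we determine the sets $Y$ on which decomposition can succeed. Some method based on Benders cuts terminates on every Lipschitz instance if and only if $Y$ is weakly compact. The number of subproblems can be bounded uniformly if and only if $Y$ is super weakly compact and has finite approximate Helly numbers. In both cases it suffices to add a squared norm to the master objective of generalized Benders decomposition. For the integer points of a Euclidean ball of radius $\sqrt k$ in high dimension, with Lipschitz constant $L$ and tolerance $\varepsilon$, the optimal number of subproblems is $(L\sqrt k/\varepsilon)^{\Theta(k)}$, and it is $\Theta((L/\varepsilon)^{2k})$ for fixed $k$. The regularized algorithm attains these bounds, which do not depend on the number $n$ of integer variables. The classical algorithm can need $\Omega(n^k)$ subproblems.
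\end{abstract}

\noindent {\bf Key words.} {\it Generalized Benders decomposition; MINLP; Oracle complexity; Weak compactness; Helly number}

\noindent
{\bf AMS subject classifications.} {\it 90C11, 90C25, 90C48, 90C60}

\section{Introduction}

Many mixed-integer nonlinear programs (MINLPs) select a few items from a very large or infinite supply of candidates and then optimize a continuous system. Let $E,Z,D$ be real Banach spaces, let $K\subset Z$ be a closed convex cone, and write $z\preceq_K0$ when $-z\in K$. Such problems have the form
\begin{equation}\label{1.1}
{\rm (VOP)} \left \{
\begin{array}l
\mathop{\rm minimize}\limits_{x,\, y} \ \ \  f(x, y)\\
 {\rm subject\ to}\ \  g(x, y)\preceq_K 0,\ \ x\in X,\ y\in Y,
\end{array}
\right.
\end{equation}
where $X\subset E$ is convex and $Y\subset D$ is the possibly discrete set of complicating variables.

Generalized Benders decomposition (GBD) \cite{Be,Ge} alternates between a convex subproblem in $x$ and a master problem over $Y$. Wei and Ali \cite{WA} extended it to (VOP). Their finite termination theorem \cite[Theorem 4.4]{WA} assumes that $X$ and $Y$ are norm compact, that feasible subproblems satisfy Slater's condition, and that the multipliers are locally bounded. Compactness of $Y$ is a strong restriction, since a compact set of integer vectors is finite. For $n$ complicating variables the compactness argument gives only a packing bound, which grows with $n$ (cf. \cite[Proposition 1]{La}). This leaves two questions. On which sets $Y$ can a decomposition method terminate? When can its number of iterations be independent of the dimension?

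For convex $Y$ in a Hilbert ball of radius $R$, and an objective with Lipschitz constant $L$, accuracy $\varepsilon$ is reached with $O((LR/\varepsilon)^2)$ cuts in every dimension \cite{LNN,NY}. See \cite{Co} for convex outer approximation in reflexive spaces and \cite{BGLM} for dual dynamic programming. For $n$ integer variables, the known upper and lower bounds on oracle complexity contain the factor $2^n$ \cite{Ba,BJKM,BO}. They are stated for boxes, whose Euclidean radius grows with $n$. Regularized master problems for MINLPs were proposed in \cite{KBG,Ol,AFO}. We know of no iteration bound for them that is independent of $n$.

This paper answers both questions for problems that are jointly convex in $(x,y)$ and Lipschitz in $y$. Convexity in $y$ is not assumed in \cite{WA}. Some such structure is needed once compactness is dropped, because a Lipschitz function can hide a dip near any point of an infinite separated set. Our algorithm is GBD with a squared norm added to the master objective, and the main results are the following.

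(a) In every Banach space, some method terminates on all instances if and only if $Y$ is weakly compact (Theorem \ref{T1}). A bound that is uniform over instances exists if and only if $Y$ is super weakly compact and its approximate Helly numbers are finite (Theorem \ref{T2}). In both cases the regularized algorithm succeeds whenever any method does.

(b) In a Hilbert space, the regularized algorithm is optimal on every weakly compact $Y$, up to a factor $O((LR/\varepsilon)^2)$ and a polynomial change of accuracy (Theorem \ref{T3}).

(c) On $\{y\in\mathbb{Z}^n:\|y\|_2^2\le k\}$ it solves at most
$$
1+18k\min\big\{(16kL/\varepsilon)^{2k},\ (12L\sqrt k/\varepsilon)^{4k}\big\}
$$
subproblems, for every $n\le\infty$. No method has a smaller exponent than $2k$ as $\varepsilon\to0$, and the logarithm of the bound has the optimal order jointly in $k$ and $\varepsilon$ (Theorems \ref{T4} and \ref{T5}).

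Result (c) is an integer counterpart of the bound $(LR/\varepsilon)^2$, and it gives a dimension-free form of Doignon's theorem \cite{Do}. We also obtain dimension-free bounds for mixed-integer, sparse and low-rank sets.

Several ideas come from earlier work. Our Helly number is a metric version of the one in \cite{Ho}. Exact Helly numbers control optimality certificates \cite{BCC} and proper online learning \cite{HLM}, and a Helly theorem without dimension for convex sets is proved in \cite{ABMT}. The lower bounds use resisting oracles \cite{NY} and the separated sequences of James \cite{Ja}. The passage from weak to norm convergence is familiar from the convex case \cite{Co}. Proposition \ref{P-ker} adapts the maximal kernel argument for sunflowers \cite{ALWZ}. The sample complexity of stochastic optimization on integer balls, which is a different quantity, is studied in \cite{CZMB}.

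Section 2 introduces the model. Section 3 proves lower bounds for all methods. Section 4 presents the algorithm and proves (a) and (b), Section 5 treats integer variables, and Section 6 concludes.

\section{Preliminaries}

Throughout, $Y\subset D$ is nonempty and norm closed, $R>0$ satisfies $\|y\|\le R$ on $Y$, and $C$ is the closed convex hull of $Y$. We write $d(z,A)$ for the distance from $z$ to $A$, with $d(z,\emptyset)=+\infty$, and $K^+$ for the dual cone of $K$. Superscripts index points and subscripts index coordinates. An {\it affine support} of a convex function at $y$ is a continuous affine minorant that is exact at $y$. A convex $L$-Lipschitz function on $D$ has an $L$-Lipschitz affine support at every point.

We impose the following assumption on (VOP).

(A) {\it $X$ is nonempty and convex. On $X\times C$, the function $f$ is convex and bounded below, and $\langle u^*,g\rangle$ is convex for each $u^*\in K^+$. For each $x\in X$, the maps $f(x,\cdot)$ and $g(x,\cdot)$ are Lipschitz on $C$ with constants $L_f$ and $L_g$.}

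Thus $X$ need not be compact, $K$ may have empty interior, and no constraint qualification is imposed. Fix $\rho>0$ and put $L:=L_f+\rho L_g$ and $U:=\{u^*\in K^+:\|u^*\|\le\rho\}$. Define
$$
v(y):=\inf_{x\in X}\{f(x,y)+\rho\, d(g(x,y),-K)\},\qquad
\ell_{u^*}(y):=\inf_{x\in X}\{f(x,y)+\langle u^*,g(x,y)\rangle\}.
$$
The functions $\ell_{u^*}$ are the optimality cuts of GBD. The next fact is standard.

\begin{pro}\label{P-dual}
Suppose that {\rm (A)} holds and $y\in C$. Then there is $u^*\in U$ with $\ell_{u^*}(y)=v(y)$. The function $\ell_{u^*}$ is convex and $L$-Lipschitz on $C$, and $\ell_{u^*}\le v$.
\end{pro}

{\bf Proof.} We have $\rho\,d(z,-K)=\max_{u^*\in U}\langle u^*,z\rangle$ for all $z\in Z$. The set $U$ is convex and weak$^*$ compact. The Lagrangian is convex in $x$, and it is affine and weak$^*$ continuous in $u^*$. The minimax theorem \cite{Fa} therefore gives $v=\max_{u^*\in U}\ell_{u^*}$ on $C$. For a maximizer at $y$, the function $\ell_{u^*}$ is an infimum of $L$-Lipschitz functions and is finite at $y$, so it is $L$-Lipschitz. It is convex as a partial infimum of a convex function. $\Box$

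If every subproblem has a Lagrange multiplier of norm at most $\rho$, then $v$ is the usual value function on $Y$. In general, suppose that (VOP) has finite optimal value $f^*$ and that $y\in Y$ satisfies $v(y)\le\inf_Yv+\varepsilon$. Since $\inf_Yv\le f^*$, there is $x\in X$ with
$$
f(x,y)\le f^*+2\varepsilon,\qquad d(g(x,y),-K)\le (f^*+2\varepsilon-\inf f)/\rho .
$$
We therefore study the minimization of $v$ over $Y$. The formula $\inf_{w\in C}\{\phi(w)+L\|\cdot-w\|\}$ extends convex $L$-Lipschitz functions $\phi$ from $C$ to $D$ and preserves their order, so Proposition \ref{P-dual} fits the following model.

\begin{defn}
An {\rm instance} is a convex $L$-Lipschitz function $v:D\to\mathbb{R}$ together with an oracle. The oracle assigns to each $y\in D$ a {\rm cut}, that is, a convex $L$-Lipschitz function $\ell\le v$ with $\ell(y)=v(y)$.

A {\rm method} is a deterministic rule that uses $Y,L,\varepsilon$ and the previous answers either to query a point of $D$ or to stop and output some $\hat y\in Y$. It {\rm solves} the instance if it stops with $v(\hat y)\le\inf_Yv+\varepsilon$. We denote by $N(Y,\varepsilon/L)\le+\infty$ the least worst-case number of queries of a method that solves all instances.
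\end{defn}

Our lower bounds use only affine cuts and allow queries anywhere in $D$, so they apply to all first-order methods. Our algorithm queries only points of $Y$.

\begin{defn}
Let $\delta>0$. A nonempty finite set $S\subset Y$ is {\rm $\delta$-hollow} if for each $z\in Y$ there is $y\in S$ with
$$
d\big(z,\conv(S\setminus\{y\})\big)\ge\delta .
$$
The {\rm approximate Helly number} $h(Y,\delta)$ is the supremum of the cardinalities of the $\delta$-hollow subsets of $Y$.
\end{defn}

\begin{defn}
A sequence $s^1,\dots,s^m$ is {\rm $\theta$-split} if $\conv\{s^1,\dots,s^j\}$ and $\conv\{s^{j+1},\dots,s^m\}$ are at distance at least $\theta$ for all $1\le j<m$. The set $Y$ is {\rm super weakly compact} if it is weakly compact and, for each $\theta>0$, its $\theta$-split sequences have bounded length.
\end{defn}

This agrees with the usual definition by ultrapowers \cite{CCLTZ}. We use two known renorming results. Part (i) below follows from Troyanski's theorem \cite{Tr}. Part (ii) combines the theorem of Tu \cite{Tu} that $C$ is super weakly compact whenever $Y$ is with the renorming theorem for convex super weakly compact sets \cite{CCWZ,Ra}.

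\begin{pro}\label{P-norm}
{\rm (i)} If $Y$ is weakly compact, then its closed linear span has an equivalent norm $|\cdot|$ such that weak convergence $y^j\to z$ and $|y^j|\to|z|$ together imply $\|y^j-z\|\to0$.

{\rm (ii)} If $Y$ is super weakly compact, then $D$ has an equivalent norm $|\cdot|$ such that, for every $t>0$,
$$
\inf\Big\{|y|^2+|z|^2-2\Big|\frac{y+z}2\Big|^2:\ y,z\in C,\ \|y-z\|\ge t\Big\}>0 .
$$
\end{pro}

A Hilbert norm has both properties.

\section{Lower bounds for convex minimization over discrete sets}

In this section we describe three obstructions that affect every method. Section 4 shows that there are no others. The first is a large hollow set.

\begin{pro}\label{P-hol}
If $0<\tau<\delta$, then $N(Y,\tau)\ge h(Y,\delta)-1$.
\end{pro}

{\bf Proof.} Take $L=1$ and $\varepsilon=\tau$. Let $S=\{s^1,\dots,s^m\}$ be $\delta$-hollow with $m\ge2$, and put $d_i:=d(\cdot,\conv(S\setminus\{s^i\}))$. Fix an affine support of each $d_i$ at each point. For nonempty $J\subset J_0:=\{1,\dots,m\}$, let $v_J:=\max_{i\in J}d_i$. Its oracle returns the chosen support of $d_i$ for the least maximizing index $i\in J$.

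Run a method with at most $N$ queries on $v_{J_0}$, and let $\hat y$ be its output. Mark the least maximizing index at each query point and at $\hat y$. At most $N+1$ indices are marked. Suppose that $i$ is unmarked, and put $J:=J_0\setminus\{i\}$. The run on $v_J$ is then identical, and
$$
v_J(\hat y)=v_{J_0}(\hat y)\ge\delta,\qquad v_J(s^i)=0 .
$$
So the method fails on $v_J$. A method that solves all instances thus has $N+1\ge m$. $\Box$

\begin{pro}\label{P-wc}
Suppose that $Y$ is not weakly compact and let $L=1$. Then there is $\varepsilon>0$ for which no method solves all instances.
\end{pro}

{\bf Proof.} The weak$^*$ closure of $Y$ in $D^{**}$ is weak$^*$ compact, so it contains a point $w\notin Y$. As $Y$ is norm closed in $D^{**}$, we have $r:=d(w,Y)>0$. Let $\varepsilon<r/2$ and $t_j:=\frac12+2^{-j}$ for $j\ge1$.

When a method makes its $j$th query $y^j$, choose $u_j^*$ in the unit ball of $D^*$ so that the affine function $a_j(y):=t_j\langle y-w,u_j^*\rangle$ satisfies
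$$
a_j(y^j)\ge t_{j+1}\|y^j-w\| .
$$
Answer with the first of $a_1,\dots,a_j$ that is largest at $y^j$. For $i>j$ we have $a_i(y^j)\le t_i\|y^j-w\|$, and hence
\begin{equation}\label{3.1}
a_i(y^j)\le a_j(y^j)\qquad\forall\, i>j .
\end{equation}
Thus all answers come from one oracle for $v:=\sup_ia_i$, whether the sequence $(a_i)$ is finite or infinite. This function is convex and $1$-Lipschitz.

If the method never stops, it does not solve this instance. Suppose that it stops after $N$ queries with output $\hat y$. Put $y^{N+1}:=\hat y$, construct $a_{N+1}$ as above, and let $v:=\max_{i\le N+1}a_i$. Then $v(\hat y)\ge r/2$. The finitely many $a_i$ extend to weak$^*$ continuous functions that vanish at $w$, so $\inf_Yv\le0$. The method fails again. $\Box$

\begin{pro}\label{P-split}
Suppose that $Y$ contains $\theta$-split sequences of every length. Then $N(Y,\tau)=+\infty$ for $\tau<\theta/4$.
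\end{pro}

{\bf Proof.} Take $L=1$ and consider a method with fewer than $N$ queries. After adding dummy queries, we may regard its output as the $N$th query $y^N$. Put $\gamma:=2^{1/N}$ and choose an integer $r$ with $\gamma^r\ge1+4R/\theta$. Define $m_N:=0$ and $m_{j-1}:=1+(r+1)m_j$.

Take a $\theta$-split sequence of length $2^{m_0}$. Repeated halving arranges its consecutive blocks in a binary tree with root $B_0$. For a block $B$, write $d_B:=d(\cdot,\conv B)$.

Given $B_{j-1}$ and the query $y^j$, we choose $B_j$ as follows. First move to a half $B$ of $B_{j-1}$ with $d_B(y^j)\ge\theta/2$. Such a half exists because the sequence is $\theta$-split. Then, as long as possible, move to a descendant at most $m_j$ levels lower for which $d_B(y^j)$ is more than $\gamma$ times its current value. These moves can increase the distance by at most $2R$ in total, so there are fewer than $r$ of them. Let $B_j$ be the final block.

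The block $B_j$ is at most $1+rm_j=m_{j-1}-m_j$ levels below $B_{j-1}$. Hence the tree is deep enough, and each $B_i$ with $i>j$ is at most $m_j$ levels below $B_j$. It follows that
$$
d_{B_i}(y^j)\le\gamma\, d_{B_j}(y^j)\qquad\forall\, i>j .
$$
Let $a_j$ be an affine support of $\gamma^{1-j}d_{B_j}$ at $y^j$. Then \eqref{3.1} holds, so answering as in the preceding proof is consistent with $v:=\max_{i\le N}a_i$. We have $v\le0$ on $B_N\subset Y$, whereas $v(y^N)\ge\gamma^{1-N}\theta/2\ge\theta/4$. $\Box$

{\bf Remark 3.1.} (a) Each hard instance above is a supremum of affine functions $a_i$. It is the value function of (VOP) with $X$ a large compact interval, $f(x,y)=x$, $g(x,y)=(a_i(y)-x)_i$ and $K$ the positive cone of an $\ell_\infty$ space. Slater's condition holds and the multipliers have norm one. The obstructions are therefore caused by $Y$ alone.

(b) Averaging over $i$ in the proof of Proposition \ref{P-hol} shows that a randomized method with at most $N$ queries has success probability at most $(N+1)/m$ on some instance.

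We close this section by constructing hollow sets of integer points. For $n\in\mathbb{N}\cup\{\infty\}$ and an integer $k\ge1$, consider the following subsets of the Euclidean space $\ell_2^n$:
$$
Y^{\rm bin}_{n,k}:=\Big\{y\in\{0,1\}^n:\sum_iy_i\le k\Big\},\qquad
Y^{\rm int}_{n,k}:=\{y\in\mathbb{Z}^n:\|y\|^2\le k\}.
$$

\begin{pro}\label{P-lat}
Let $Y^{\rm bin}_{n,k}\subset Y\subset Y^{\rm int}_{n,k}$ and let $m$ be an integer with $km\le n$.

{\rm (i)} If $m\ge k$, then $h(Y,m^{-1/2})\ge m^k$.

{\rm (ii)} If $m\ge16$, then $h\big(Y,\sqrt{k/(2m)}\big)\ge(m/16)^{k/4}$.
\end{pro}

{\bf Proof.} Fix $k$ disjoint groups of $m$ coordinates. Let $T\subset Y$ consist of the $m^k$ binary vectors with a single $1$ in each group and zeros elsewhere. Every point of $\conv T$ has coordinate sum $1$ on each group. Let $z\in Y$.

(i) If the sum of $z$ on some group differs from $1$, then $d(z,\conv T)\ge m^{-1/2}$. Otherwise $\|z\|^2\le k$ forces $z\in T$. In that case $\langle z,y\rangle\le\|z\|^2-1$ for all other $y\in T$, and so $d(z,\conv(T\setminus\{z\}))\ge k^{-1/2}\ge m^{-1/2}$. Thus $T$ is $m^{-1/2}$-hollow.

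(ii) Let $S\subset T$ be maximal such that $\langle y,y'\rangle\le k/4$ for distinct $y,y'\in S$. A given vector of $T$ agrees in more than $k/4$ groups with at most $2^km^{3k/4}$ vectors of $T$. Hence $|S|\ge(m/16)^{k/4}$.

If $\|z\|^2\le k/2$, then $z$ vanishes on at least $k/2$ groups, so $d(z,\conv S)^2\ge k/(2m)$. Now let $\|z\|^2>k/2$. An integer $z_i$ and binary numbers $y_i,y_i'$ satisfy $z_i(y_i+y_i')\le z_i^2+y_iy_i'$. For distinct $y,y'\in S$ this gives
$$
\langle z,y+y'\rangle\le\|z\|^2+k/4<\tfrac32\|z\|^2 .
$$
So $\langle z,y\rangle\le\frac34\|z\|^2$ for all $y\in S$ with at most one exception. The convex hull of the nonexceptional points has distance at least $\|z\|/4\ge\sqrt{k/32}\ge\sqrt{k/(2m)}$ from $z$. $\Box$

\section{Regularized generalized Benders decomposition for MINLPs with vector conic constraint}

A {\it regularizer} is a continuous convex function $\omega$ on $C$ with $0\le\omega\le1$ on $Y$. In a Hilbert space we always take $\omega(y):=\|y\|^2/R^2$. On binary vectors this equals $\sum_iy_i/R^2$, so a linear master problem remains linear. For (VOP), a query at $y$ means solving the subproblem at $y$ and forming the cut of Proposition \ref{P-dual}.

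\medskip
{\bf Algorithm 1} (Regularized generalized Benders decomposition)

{\bf Step 1}: Query any $\hat y\in Y$ and let $W$ be the resulting cut. Set $\UBD:=v(\hat y)$ and $\Delta:=2LR$.

{\bf Step 2}: If $\Delta\le\varepsilon$, stop and output $\hat y$. Otherwise find a solution $y$ and the optimal value $\eta$ of the master problem
\begin{equation}\label{4.1}
\mathop{\rm minimize}\limits_{y\in Y}\ \ W(y)+\frac\Delta4\,\omega(y).
\end{equation}

{\bf Step 3}: Carry out the applicable case and return to {\bf Step 2}.

{\bf (a)} If $\eta\ge\UBD-\Delta/4$, replace $\Delta$ by $\Delta/2$.

{\bf (b)} Otherwise query $y$, obtain a cut $\ell$, and replace $W$ by $\max\{W,\ell\}$. If $v(y)<\UBD$, set $\UBD:=v(y)$ and $\hat y:=y$.
\medskip

Classical GBD minimizes $W$ alone and stops when $\UBD-\min_YW\le\varepsilon$. The next example shows the effect of the added term.

{\bf Example 4.1.} Let $k\le n<\infty$. Write the points of $Y^{\rm int}_{n+1,k}$ as $(t,y)\in\mathbb{Z}\times\mathbb{Z}^n$ and put
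$$
v(t,y):=\max\Big\{|t|-\frac1{2n}\sum_{i=1}^ny_i,\ \ \max_{|J|=k}\sum_{i\in J}y_i-k+\frac12\Big\}.
$$
This function is $2\sqrt k$-Lipschitz. Run classical GBD from $(1,0)$ with affine cuts and $\varepsilon=1/2$. Its second point has $t\le-1$. Both points have value above $1/2$, and their cuts give $W=|t|-\frac1{2n}\sum_iy_i$.

The minimum of $W$ is now $-k/(2n)$. It is attained exactly at the points $(0,{\bf 1}_J)$ with $|J|=k$. At such a point $v=1/2$, and the unique affine cut is $\sum_{i\in J}y_i-k+\frac12$. This cut is at most $-1/2$ at all the other minimizers. Hence classical GBD visits all $\binom nk$ of them, however ties are broken. By Theorem \ref{T4} below, the number of queries of Algorithm 1 is bounded in terms of $k$ alone.

\medskip
A {\it phase} is the part of a run in which $\Delta$ has a fixed value in $(\varepsilon,2LR]$. Within a phase, let $y^1,y^2,\dots$ be the points queried in Step 3(b). Let $F_j=W_j+\frac\Delta4\omega$ be the master objective that produced $y^j$, and let $\eta_j:=F_j(y^j)$. Since $W$ only increases,
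\begin{equation}\label{4.2}
F_j\ge\eta_j\ \ {\rm on}\ Y,\qquad F_j(y^i)\le\eta_i\ \ {\rm for}\ i\ge j .
\end{equation}

\begin{pro}\label{P-phase}
Suppose that $Y$ is weakly compact. Then \eqref{4.1} always has a solution, and the following statements hold.

{\rm (i)} In Step 2, $\UBD\le\min_YW+\Delta$. In particular, the output is $\varepsilon$-optimal.

{\rm (ii)} Each $y^j$ has distance greater than $\Delta/(4L)$ from all earlier query points.

{\rm (iii)} The sequence $(\eta_j)$ is nondecreasing and stays below $\eta_1+3\Delta/4$. If $m\ge1$, $\gamma>0$ and $\eta_{j+m}\ge\eta_j+\gamma$ whenever both terms are defined, then the phase has at most $m(1+3\Delta/(4\gamma))$ queries.
\end{pro}

{\bf Proof.} The master objective is convex and continuous on $C$. It is thus weakly lower semicontinuous and attains its minimum on $Y$.

(i) The inequality holds after Step 1 because $W$ is $L$-Lipschitz, and Step 3(b) preserves it. In Step 3(a) we have $\min_YW\ge\eta-\Delta/4\ge\UBD-\Delta/2$. Finally, $W\le v$.

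(ii) If $y'$ was queried earlier and gave the cut $\ell$, then
$$
\ell(y^j)\le\eta_j<\UBD-\Delta/4\le\ell(y')-\Delta/4 .
$$

(iii) Monotonicity follows from \eqref{4.2}. Let $b$ be the value of $\UBD$ at the start of the phase. Then $\eta_1\ge b-\Delta$ by (i), and $\eta_j<b-\Delta/4$ for all $j$. If the phase contains $T$ or more queries, then $\lfloor(T-1)/m\rfloor\gamma<3\Delta/4$, which gives the bound. $\Box$

\begin{them}\label{T1}
For a nonempty closed bounded set $Y$ in a Banach space, the following are equivalent.

{\rm (i)} For all $L,\varepsilon>0$, some method solves every instance.

{\rm (ii)} $Y$ is weakly compact.

{\rm (iii)} There is a regularizer, equal to the square of an equivalent norm on the closed linear span of $Y$, with which Algorithm 1 is well defined and solves every instance for all $L,\varepsilon>0$.
\end{them}

{\bf Proof.} Clearly (iii) implies (i), and (i) implies (ii) by Proposition \ref{P-wc}. Assume (ii). Let $\omega:=|\cdot|^2$, where the norm of Proposition \ref{P-norm}(i) is scaled so that $\omega\le1$ on $Y$. There are finitely many phases, so it suffices to show that each is finite.

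Suppose that a phase is infinite, and let $\bar\eta:=\lim_j\eta_j$. By the Eberlein--\v Smulian theorem, a subsequence $(y^{i_r})$ converges weakly to some $z\in Y$. Fix $j$. From \eqref{4.2} and the weak lower semicontinuity of $W_j$ we obtain
$$
W_j(z)+\frac\Delta4\limsup_{r\to\infty}\omega(y^{i_r})\le\bar\eta,
\qquad
W_j(z)+\frac\Delta4\,\omega(z)\ge\eta_j .
$$
Subtracting and letting $j\to\infty$ gives $\limsup_r|y^{i_r}|\le|z|$. The norm is weakly lower semicontinuous, so $|y^{i_r}|\to|z|$. Hence $y^{i_r}\to z$ in norm, contrary to Proposition \ref{P-phase}(ii). $\Box$

For a quantitative bound, we replace the weak limit by a point of $Y$ that shows a block of iterates not to be hollow.

\begin{pro}\label{P-quant}
Let $Y$ be weakly compact, let $G\ge0$, and let $\sigma:(0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that for each $z\in Y$ there is $z^*\in D^*$ with $\|z^*\|\le G$ and
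\begin{equation}\label{4.3}
\omega(y)\ge\omega(z)+\langle z^*,y-z\rangle+\sigma(\|y-z\|)\qquad\forall\, y\in Y\setminus\{z\} .
\end{equation}
Then the phase with parameter $\Delta$ has at most
$$
\Big(1+\frac6{\sigma(\Delta/(8L))}\Big)\,h(Y,\delta)\quad\hbox{queries, where}\quad
\delta:=\frac{\varepsilon\,\sigma(\varepsilon/(8L))}{4L(2+RG)} .
$$
\end{pro}

{\bf Proof.} Assume that $m:=h(Y,\delta)$ is finite, and put $s:=\sigma(\Delta/(8L))$. The points $y^j,\dots,y^{j+m}$ are distinct, so they do not form a $\delta$-hollow set. Thus some $z\in Y$ has distance less than $\delta$ from the convex hull of any $m$ of them.

By Proposition \ref{P-phase}(ii), at most one of these points lies within $\Delta/(8L)$ of $z$. Discard that point, or any point if there is none. Some convex combination $\bar y=\sum_i\lambda_iy^i$ of the remaining points satisfies $\|\bar y-z\|<\delta$. Convexity of $W_j$ and \eqref{4.3} give
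$$
\sum_i\lambda_iW_j(y^i)\ge W_j(z)-L\delta,\qquad
\sum_i\lambda_i\omega(y^i)\ge\omega(z)-G\delta+s .
$$
Using \eqref{4.2} and $\varepsilon<\Delta\le2LR$, we conclude that
$$
\eta_{j+m}\ge\sum_i\lambda_iF_j(y^i)\ge F_j(z)+\frac{\Delta s}4-\frac{L(2+RG)}2\,\delta\ge\eta_j+\frac{\Delta s}8 .
$$
Now apply Proposition \ref{P-phase}(iii). $\Box$

\begin{them}\label{T2}
For a nonempty closed bounded set $Y$ in a Banach space, the following are equivalent.

{\rm (i)} $N(Y,\tau)<+\infty$ for every $\tau>0$.

{\rm (ii)} $Y$ is super weakly compact and $h(Y,\delta)<+\infty$ for every $\delta>0$.

{\rm (iii)} There is a regularizer, equal to the square of an equivalent norm, with which Algorithm 1 solves every instance in a number of queries bounded in terms of $Y$ and $\varepsilon/L$.
\end{them}

{\bf Proof.} Statement (iii) implies (i), and (i) implies (ii) by Propositions \ref{P-hol}--\ref{P-split}. Assume (ii). Let $\omega:=|\cdot|^2$, where the norm of Proposition \ref{P-norm}(ii) is scaled so that $\omega\le1$ on $Y$. Let $\sigma(t)$ be the minimum of $1$ and the infimum displayed there.

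For $z\in Y$ choose $z^*\in\partial\omega(z)$. These functionals are uniformly bounded, since $\omega$ is Lipschitz on bounded sets. For $y\in Y\setminus\{z\}$,
$$
2\omega(z)+\langle z^*,y-z\rangle\le2\omega\Big(\frac{y+z}2\Big)\le\omega(y)+\omega(z)-\sigma(\|y-z\|).
$$
This is \eqref{4.3}. Summing the bound of Proposition \ref{P-quant} over the phases proves (iii). $\Box$

\begin{them}\label{T3}
Let $Y$ be a weakly compact subset of a Hilbert space, and put $\delta:=2^{-10}R\,(\varepsilon/(LR))^3$. Then the number of queries of Algorithm 1 is at most
$$
1+520\Big(\frac{LR}\varepsilon\Big)^2h(Y,\delta)\ \le\
1+520\Big(\frac{LR}\varepsilon\Big)^2\big(N(Y,\delta/2)+1\big).
$$
\end{them}

{\bf Proof.} Inequality \eqref{4.3} holds with $G=2/R$ and $\sigma(t)=t^2/R^2$, and these values give the stated $\delta$ in Proposition \ref{P-quant}. As $\Delta\le2LR$, a phase has at most $388(LR/\Delta)^2h(Y,\delta)$ queries. The sum of $\Delta^{-2}$ over the phases is less than $\frac43\varepsilon^{-2}$. This proves the first bound, and the second follows from Proposition \ref{P-hol}. $\Box$

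\begin{coro}\label{C-rank}
Let $Y_n$ be either the set of vectors in $\mathbb{R}^n$ with at most $k$ nonzero entries and Euclidean norm at most $R$, or the set of $n\times n$ matrices with rank at most $k$ and Frobenius norm at most $R$. Then the number of queries of Algorithm 1 on $Y_n$ is bounded in terms of $k$ and $LR/\varepsilon$ only.
\end{coro}

{\bf Proof.} Scale so that $R=1$, and let $Y$ be the corresponding set of infinite vectors or matrices. It is weakly compact, since it is cut out of the unit ball by polynomial equations in finitely many entries each. Truncation is nonexpansive, maps $Y$ into $Y_n$ and fixes $\conv Y_n$. Hence $h(Y_n,\delta)\le h(Y,\delta)$, and by Theorem \ref{T3} it suffices to show that $h(Y,\delta)$ is finite.

Subsets of $\delta$-hollow sets are $\delta$-hollow. So suppose that $\{y^{m,1},\dots,y^{m,m}\}\subset Y$ is $\delta$-hollow for every $m$. Permute the coordinates, or multiply by orthogonal operators on both sides, so that $y^{m,j}$ is supported on the first $kj$ coordinates, or on the leading $kj\times kj$ block. Along a diagonal subsequence of $m$, we then have $y^{m,j}\to y^j\in Y$ in norm for each $j$.

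A subsequence of $(y^j)$ converges weakly to some $z\in Y$. By Mazur's theorem there are disjoint finite index sets $J_1,J_2$ with $d(z,\conv\{y^j:j\in J_a\})<\delta$ for $a=1,2$. The same holds for the points $y^{m,j}$ with some large $m$. Deleting one point leaves $J_1$ or $J_2$ intact, which contradicts hollowness. $\Box$

\section{Dimension-free bounds for MINLPs with integer variables}

We call $Y\subset Y^{\rm int}_{n,k}$ {\it hereditary} if setting any coordinates of a point of $Y$ to zero gives a point of $Y$. Examples are $Y^{\rm int}_{n,k}$, $Y^{\rm bin}_{n,k}$, and the subsets of $Y^{\rm bin}_{n,k}$ defined by packing or matroid constraints. A Hamming ball around a binary vector is a translate of such a set.

Hereditary sets are weakly compact also for $n=\infty$. Indeed, the weak limit of a sequence in $Y$ has finite support, and on this support it agrees with all late terms of the sequence.

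The next proposition shows that a large family of short integer vectors has a large subfamily whose mean is nearly integral.

\begin{pro}\label{P-ker}
Let $y^1,\dots,y^m\in Y^{\rm int}_{n,k}$ and $0<q\le1/4$. Then there are an integer vector $z$ and an index set $J$ with $|J|\ge q^km$ such that each $y^j$, $j\in J$, agrees with $z$ on the support of $z$, and
$$
\|\bar y-z\|^2\le2qs,\quad\hbox{where}\quad
\bar y:=\frac1{|J|}\sum_{j\in J}y^j,\quad s:=\frac1{|J|}\sum_{j\in J}\|y^j-z\|^2 .
$$
\end{pro}

{\bf Proof.} For an integer vector $z\in\ell_2^n$, let $J(z)$ be the set of $j$ for which $y^j$ agrees with $z$ on the support of $z$. Call $z$ {\it frequent} if $|J(z)|\ge q^{\|z\|^2}m$. The zero vector is frequent, and a frequent vector has $\|z\|^2\le k$. Choose a frequent $z$ with largest support and let $J:=J(z)$.

Let $i$ lie outside the support of $z$ and let $t\ne0$ be an integer. Since $z+te_i$ is not frequent, the fraction of $j\in J$ with $y^j_i=t$ is less than $q^{t^2}$. Bounding the positive and negative contributions separately gives
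$$
|\bar y_i|\le\sum_{t\ge1}tq^{t^2}\le\frac q{(1-q)^2}\le2q .
$$
On the support of $z$ we have $\bar y_i=z_i$. Thus $\|\bar y-z\|_\infty\le2q$. Integer vectors $w$ satisfy $\|w\|_1\le\|w\|^2$, so $\|\bar y-z\|_1\le s$. The claim follows by multiplying these two bounds. $\Box$

\begin{them}\label{T4}
Let $n\le\infty$, let $Y\subset Y^{\rm int}_{n,k}$ be hereditary, and take $R=\sqrt k$. Then Algorithm 1 solves every instance with at most
\begin{equation}\label{5.1}
1+18k\min\Big\{\Big(\frac{16kL}\varepsilon\Big)^{2k},\ \Big(\frac{12L\sqrt k}\varepsilon\Big)^{4k}\Big\}
\end{equation}
queries.
\end{them}

{\bf Proof.} Fix a phase and put
$$
\mu:=\frac\Delta{4k},\qquad s_0:=\max\Big\{\frac12,\frac{\Delta^2}{128L^2}\Big\},\qquad
q:=\frac{\mu^2s_0}{8L^2},\qquad m:=\lfloor q^{-k}\rfloor .
$$
Then $F_j=W_j+\mu\|\cdot\|^2$ and
\begin{equation}\label{5.2}
q^{-1}=\min\big\{(16kL/\Delta)^2,\ 2^{14}(L\sqrt k/\Delta)^4\big\}.
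\end{equation}
Since $\Delta\le2L\sqrt k$, we have $q\le1/4$.

Apply Proposition \ref{P-ker} to the $m+1$ iterates $y^j,\dots,y^{j+m}$. The resulting set $J$ has at least two elements, and $z\in Y$ because $Y$ is hereditary. By Proposition \ref{P-phase}(ii), at most one iterate equals $z$ and at most one lies within $\Delta/(8L)$ of $z$. An integer point other than $z$ has distance at least $1$ from $z$. Hence $s\ge s_0$, and consequently $L\sqrt{2qs}\le\mu s/2$.

For $i\in J$ the vectors $z$ and $y^i-z$ have disjoint supports, so the mean of $\|y^i\|^2$ over $J$ is $\|z\|^2+s$. By \eqref{4.2} and convexity,
\begin{eqnarray*}
\eta_{j+m}\ \ge\ \frac1{|J|}\sum_{i\in J}F_j(y^i)&\ge&W_j(\bar y)+\mu\|z\|^2+\mu s\\
&\ge&F_j(z)-L\sqrt{2qs}+\mu s\ \ge\ \eta_j+\frac\Delta{16k}.
\end{eqnarray*}
By Proposition \ref{P-phase}(iii), the phase has at most $(1+12k)m\le13kq^{-k}$ queries. By \eqref{5.2}, this last quantity grows at least fourfold from each phase to the next, and the final phase has $\Delta>\varepsilon$. Summing and using $2^{14}\le12^4$ gives \eqref{5.1}. $\Box$

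\begin{them}\label{T5}
Let $Y=Y^{\rm bin}_{n,k}$ or $Y=Y^{\rm int}_{n,k}$. Let $N_1$ be the worst-case number of queries of Algorithm 1 with $R=\sqrt k$.

{\rm (i)} If $k+1\le(L/\varepsilon)^2\le n/k$, then
$$
\big((L/\varepsilon)^2-1\big)^k-1\ \le\ N(Y,\varepsilon/L)\ \le\ N_1\ \le\ 1+18k(16kL/\varepsilon)^{2k}.
$$

{\rm (ii)} There is an absolute constant $M_0$ such that, if $M:=\min\{n/k,\ L\sqrt k/\varepsilon\}\ge M_0$, then
$$
M^{k/5}\ \le\ N(Y,\varepsilon/L)\ \le\ N_1\ \le\ M^{5k}.
$$
\end{them}

{\bf Proof.} (i) The integer $m:=\lceil(L/\varepsilon)^2\rceil-1$ satisfies $k\le m\le n/k$ and $\varepsilon/L<m^{-1/2}$. The lower bound follows from Propositions \ref{P-hol} and \ref{P-lat}(i). The upper bound is Theorem \ref{T4}.

(ii) For large $M_0$, the integer $m:=\lfloor M\rfloor$ satisfies $m\ge16$ and $\varepsilon/L\le\sqrt k/m<\sqrt{k/(2m)}$. Propositions \ref{P-hol} and \ref{P-lat}(ii) then give
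$$
N(Y,\varepsilon/L)\ge(m/16)^{k/4}-1\ge M^{k/5}.
$$
If $M=L\sqrt k/\varepsilon$, then \eqref{5.1} is at most $1+18k(12M)^{4k}\le M^{5k}$. Suppose that $M=n/k$. Algorithm 1 never repeats a query, and each point of $Y$ is a sum of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. Hence $N_1\le\binom{2n+k}k\le(3eM)^k\le M^{5k}$. $\Box$

Doignon's theorem \cite{Do} says that finitely many convex sets in $\mathbb{R}^n$ have a common integer point if every $2^n$ or fewer of them do. Here is its dimension-free form.

\begin{coro}\label{C-doi}
Let $H$ be the number \eqref{5.1} with $L=1$, and let $C_1,\dots,C_m\subset\ell_2^n$ be convex. If every subfamily of at most $H$ of these sets has a common point in $Y^{\rm int}_{n,k}$, then some point of $Y^{\rm int}_{n,k}$ is within distance $\varepsilon$ of every $C_i$. For fixed $k$, no bound $H=o(\varepsilon^{-2k})$ has this property for all $n$.
\end{coro}

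{\bf Proof.} Run Algorithm 1 on $v:=\max_id(\cdot,C_i)$, using an active distance function as the cut. At most $H$ sets are used, so the final $W$ vanishes at a point of $Y^{\rm int}_{n,k}$. Proposition \ref{P-phase}(i) gives $v(\hat y)\le\varepsilon$. For the last claim, take the sets $\conv(T\setminus\{y\})$, $y\in T$, from the proof of Proposition \ref{P-lat}(i). $\Box$

Continuous variables may also be kept in the master problem. The next corollary therefore bounds the first-order oracle complexity of mixed-integer convex minimization independently of both numbers of variables.

\begin{coro}\label{C-mix}
Let $Y=Y'\times Y''$, where $Y'\subset Y^{\rm int}_{n,k}$ is hereditary and $Y''$ is a closed convex subset of a Hilbert space. Suppose that $\|y\|\le R$ on $Y$ in the Hilbert product norm and that $\varepsilon\le LR$. Then Algorithm 1 makes at most $(cLR/\varepsilon)^{6k+5}$ queries, where $c$ is an absolute constant.
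\end{coro}

{\bf Proof.} Let $\delta\le R$ and $q:=\delta^2/(8R^2)$. Take more than $(4R/\delta)q^{-k}$ points of $Y$ and apply Proposition \ref{P-ker} to their integer parts. This gives a subfamily of more than $4R/\delta$ points with mean $(\bar y',\bar y'')$, and a point $z\in Y'$ with $\|\bar y'-z\|\le\sqrt{2q}\,R=\delta/2$.

Deleting one point moves the mean by less than $\delta/2$. So the point $(z,\bar y'')\in Y$ shows that the original family is not $\delta$-hollow. Thus $h(Y,\delta)\le(4R/\delta)(8R^2/\delta^2)^k$, and Theorem \ref{T3} gives the claim. $\Box$

{\bf Remark 5.1.} (a) With affine cuts, the master problems in Theorem \ref{T4} are also small. Suppose that the $i$th coefficient of every cut has modulus below $\mu$. Then setting a nonzero $y_i$ to zero strictly lowers the master objective. After $j$ cuts, all master solutions are therefore supported on a known set of at most $jL^2/\mu^2$ coordinates. For fixed $k$ and $L/\varepsilon$, enumeration implements Algorithm 1 with $O(n)$ arithmetic operations and a bounded number of queries and membership tests for $Y$.

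(b) The constant $L$ need not grow with $n$. In sparse ridge regression, solved by cutting planes in \cite{BV}, one minimizes over $Y^{\rm bin}_{n,k}$ the function
$$
v(y)=\max_{\|\alpha\|\le\|b\|}\Big\{\langle b,\alpha\rangle-\frac12\|\alpha\|^2-\frac\gamma2\sum_iy_i\langle A_i,\alpha\rangle^2\Big\},
$$
where $A_i$ are the columns of the design matrix $A$, $b$ is the response and $\gamma>0$ is the ridge parameter. One may take $L=\gamma\|A\|^2\|b\|^2/2$, with the spectral norm of $A$. For $\varepsilon=\tau\|b\|^2$, the bound \eqref{5.1} depends only on $k$ and $\gamma\|A\|^2/\tau$.

\section{Conclusions}

For jointly convex Lipschitz problems, weak compactness of the master set is the exact condition under which a decomposition method can always terminate. Super weak compactness together with finite approximate Helly numbers is the exact condition for a uniform bound. In both cases a squared norm in the master objective is enough. For integer vectors of squared norm at most $k$, with $k$ fixed, the resulting algorithm has the optimal dimension-free rate $(L/\varepsilon)^{2k}$. Two quantitative gaps remain: the comparison in Theorem \ref{T3} cubes the relative accuracy, and the constants in Theorem \ref{T5}(i) differ by a factor $(ck)^{O(k)}$.

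\end{document}
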